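# Select or Surpass: Trading Samples for Bits in Two-party Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties, each holding $n$ labeled examples from its own distribution, exchange $B$ bits to learn a classifier for the mixture. When the labels are noiseless, very few bits suffice. In the agnostic case, however, the best achievable error has remained unknown. We show that, over classes of log-cardinality $d$, the minimax excess risk is
$$\sqrt{\frac dn}+\Big(\frac{d^2}{nB}\Big)^{1/4}+\frac dB$$
up to factors polylogarithmic in $n$ and the domain size. Samples and bits can therefore be exchanged: excess risk $\varepsilon$ is attainable along the curve $nB\approx d^2/\varepsilon^4$, which runs from $(n,B)=(d/\varepsilon^2,d/\varepsilon^2)$ to $(d/\varepsilon^3,d/\varepsilon)$, and not below it. The upper bound comes from Select or Surpass (SOS), a protocol that either selects a nearly optimal hypothesis or builds a classifier that beats every hypothesis by more than it can have overfit. Leaving the class is necessary, as proper protocols need about $d/\varepsilon^2$ bits however many samples they have.

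## 1 Introduction

Distributed boosting learns a class to error $\varepsilon$ with communication logarithmic in $1/\varepsilon$, provided that some hypothesis is perfect (Balcan et al., 2012; Daumé et al., 2012). Without that promise, the standard way to come within $\varepsilon$ of the best hypothesis is to pool order $d/\varepsilon^2$ examples. Kane et al. (2019) lowered this exponent slightly for fixed VC dimension, proved a lower bound of order $1/\varepsilon$, and left the true dependence on $\varepsilon$ open.

These bounds also leave open the role of the local sample size. For collaborative learning with no noise or random classification noise, Blum et al. (2021) showed that communication can be saved at essentially no cost in samples. Filmus et al. (2022, Sec. 6) asked more broadly how communication and generalization are related. We determine the agnostic two-party risk as a joint function of both resources.

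Our first contribution is a protocol called Select or Surpass (SOS). In Sec. 3, we prove that it reaches excess risk $\varepsilon$ with $\tilde O(d^2/(n\varepsilon^4)+d/\varepsilon)$ bits whenever $n=\tilde\Omega(d/\varepsilon^2)$. Doubling the local sample thus halves the communication, until the communication reaches $d/\varepsilon$.

Our second contribution, in Sec. 4, is a matching lower bound for all interactive, randomized, and improper protocols. In particular, attaining the centralized rate $\sqrt{d/n}$ requires $\tilde\Omega(n)$ bits in the worst case, which is essentially the cost of sending the data. Finally, we show that proper protocols cannot exchange samples for bits.

## 2 Two-party Agnostic Learning

Let $\mathcal X$ be a finite domain and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a class with $|\mathcal H|\ge2$. We write $d=\ln(2|\mathcal H|)$ and let $b=\lceil\log_2(2|\mathcal X|)\rceil$ be the bit length of an example. Alice and Bob independently draw $n$ i.i.d. examples each from unknown distributions $\mathbb P$ and $\mathbb Q$ on $\mathcal X\times\{\pm1\}$. The error and excess risk of a classifier $g$ are
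$$\mathrm{err}(g)=\tfrac12\mathbb P(g(x)\ne y)+\tfrac12\mathbb Q(g(x)\ne y),\qquad \mathcal E(g)=\mathrm{err}(g)-\min_{h\in\mathcal H}\mathrm{err}(h).$$

A *$B$-bit protocol* uses public coins and any number of rounds, and it never sends more than $B$ bits. Each party then computes a classifier from its own sample, the coins, and the transcript. In our upper bound the two outputs agree with high probability. Our lower bounds apply to either party's output. A protocol is *proper* if its output lies in $\mathcal H$. Throughout, $c$ and $C$ denote positive universal constants, and tildes hide powers of $b$ and of logarithms.

**Subsampling protocols.** Pooling $\min(n,B/b)$ examples and minimizing the empirical error gives excess risk $O(\sqrt{d/n}+\sqrt{db/B})$. Local examples beyond the first $B/b$ are wasted.

**Coreset protocols.** For VC dimension $v$, Kane et al. (2019, Thm. 4) exchange $\varepsilon$-approximations of $\tilde O_v(\varepsilon^{-2+2/(v+1)})$ examples. Their protocol is deterministic and proper and applies to infinite domains. Its exponent tends to $2$ as $v$ grows.

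**Boosting protocols.** Balcan et al. (2012) and Chen et al. (2016) use communication polylogarithmic in $1/\varepsilon$ but lose a constant multiple of the optimal error. Filmus et al. (2022) match the optimal empirical error, at a cost proportional to the number of examples that the best hypothesis misclassifies.

**Lower bounds.** The centralized lower bound is of order $\sqrt{d/n}$ (Devroye et al., 1996, Ch. 14), and set disjointness gives order $1/B$ (Kane et al., 2019, Thm. 3; Filmus et al., 2022). Neither couples $n$ with $B$.

**Sampling with side information.** We will use the following result to transmit random choices that the receiver can nearly predict.

**Lemma 1** (Braverman and Rao, 2011, Thm. 2.1). *Suppose a sender knows a distribution $\pi$ and a receiver knows a distribution $\pi'$ on the same finite set. There is a public-coin protocol in which the sender outputs a draw from $\pi$, the receiver outputs the same element with probability at least $1-\zeta$, and the expected communication is $O(\mathrm{KL}(\pi\|\pi')+\log(1/\zeta)+1)$.*

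## 3 Select or Surpass

We first identify, in Sec. 3.1, an empirical goal that implies small excess risk. Secs. 3.2 and 3.3 develop the two ingredients needed to reach it, and Sec. 3.4 combines them.

Let $P$ and $Q$ be the two empirical distributions, each scaled to have mass $1/2$, and let $D=P+Q$. For a measure $r$, we write $r(t)$ for the integral of $t(x,y)$ and $r(W)$ for the mass of $W\times\{\pm1\}$. For $f:\mathcal X\to[-1,1]$, define
$$\mathrm{cor}(f)=D(yf(x)),\qquad \mathrm{cor}^*=\max_{h\in\mathcal H}\mathrm{cor}(h).$$

### 3.1 Generalization from agreement

The output of SOS will not be determined by the transcript alone. Nevertheless, the usual description-length argument (see, e.g., Dwork et al., 2015) applies to one sample at a time, as we show in App. A.

**Lemma 2** (Agreement implies generalization). *For any $B$-bit protocol, the following holds with probability at least $1-\delta$. If both parties output the same classifier $g$, then*
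$$|\mathrm{cor}(g)-(1-2\,\mathrm{err}(g))|\le\sqrt{2(B+\ln(4/\delta))/n}.$$

There are therefore two ways to succeed. The parties may *select* a hypothesis in $\mathcal H$ that is nearly optimal on the sample. Alternatively, they may *surpass* every hypothesis on the sample by a margin $\mu$ of order $\sqrt{B/n}$. Achieving one of these goals turns out to be much cheaper than insisting on the first.

### 3.2 Selection from a stationary point

Fix $\mu\in(0,1]$ and $\theta\in(0,1/300]$. The parties try to surpass $\mathcal H$ by increasing the log-barrier objective
$$F(f)=\mathrm{cor}(f)+\mu D(\ln(1-f^2))\le\mathrm{cor}(f),\qquad f:\mathcal X\to(-1,1).$$
Let $J=\lceil\log_2(8/\mu)\rceil$. For $0\le j\le J$, put $\gamma_j=2^j\mu<16$ and $\kappa_j=2^{-j}/J$.

Given $f$, each $h\in\mathcal H$ defines a weight $w_h=1/(1+hf)>1/2$, which is large where $f$ confidently disagrees with $h$. We partition $\mathcal X$ by the size of this weight and attach a direction $s_{h,j}:\mathcal X\to[-1,1]$ to each part:
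$$\begin{aligned}W_{h,j}&=\{2^{j-1}<w_h\le2^j\},& s_{h,j}&=2^{-j}w_h\,h\,\mathbf 1_{W_{h,j}}\quad(j<J),\\ W_{h,J}&=\{w_h>2^{J-1}\},& s_{h,J}&=h\,\mathbf 1_{W_{h,J}}.\end{aligned}$$
The derivative of $F$ along $(1-f^2)s_{h,j}$ is $D(t_{h,j})$, where
$$t_{h,j}(x,y)=s_{h,j}(x)\big[y(1-f(x)^2)-2\mu f(x)\big].$$
We call $f$ *stationary* if
$$|D(t_{h,j})|\le8\theta\mu\,(D(W_{h,j})+\kappa_j)\quad\text{for all }h,j.\tag{1}$$

**Lemma 3** (Stationary points rank the class). *Let $M_f(h)=\mu+D(2\mu w_h\mathbf 1\{w_h\le2^{J-1}\})$. If $f$ is stationary, then every $h\in\mathcal H$ satisfies*
$$|\mathrm{cor}(f)+3\mu-\mathrm{cor}(h)-M_f(h)|\le11\theta M_f(h).$$

The proof is in App. B. If a stationary $f$ does not surpass $\mathcal H$, then $M_f=O(\mu)$ at the best hypothesis. Since $M_f$ is the mean of a bounded nonnegative function, $\tilde O(d/(\theta^2\mu))$ pooled points estimate it to relative error $\theta$. This selects a hypothesis with regret $O(\theta\mu)$. Direct subsampling would need $d/(\theta\mu)^2$ points for the same regret.

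### 3.3 Mirrored boosting

It remains to find ascent directions cheaply. Besides $f$, the parties share positive measures $p$ and $q$ that model $P$ and $Q$. For a target accuracy $\varepsilon$ and failure probability $\delta$, let $\ell=\lceil C_0\ln(2db/(\varepsilon\delta))\rceil$ with $C_0$ a large universal constant, and set
$$\beta=4(d+\ell),\qquad L_j=\Big\lceil\frac1{\beta\gamma_j}\Big\rceil,\qquad\rho_j=\frac1{\beta\gamma_jL_j},\qquad\lambda_j=10^{-5}\theta\,2^j\gamma_j.$$

At level $j$, an index $i=(h,\pm)$ carries $W_i=W_{h,j}$, $s_i=\pm s_{h,j}$, $t_i=\pm t_{h,j}$, and
$$m_i=p(W_i)+q(W_i)+\kappa_j,\qquad u_i=\frac{t_i}{\theta\mu m_i},\qquad\eta_i=\min(1,|D(u_i)|).$$
There is also an idle index $0$, with $s_0=t_0=u_0=\eta_0=0$. For a shared measure $r$, Alice and Bob can respectively compute the scores
$$S^{\mathsf A}_i(r)=\mathrm{clip}\big((P-r)(u_i)\big),\qquad S^{\mathsf B}_i(r)=\mathrm{clip}\big((-Q-r)(u_i)\big)\qquad(i\ne0),$$
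where clip projects onto $[-1,1]$. We set $S_0^{\mathsf A}=S_0^{\mathsf B}=1/2$ and define the distributions $\pi_r^{\mathsf A}(i)\propto e^{\beta S_i^{\mathsf A}(r)}$ and $\pi_r^{\mathsf B}(i)\propto e^{\beta S_i^{\mathsf B}(r)}$.

> **Algorithm 1: One round of mirrored boosting**
>
> 1. While some $W=W_{h,j}$ has $P(W)>4p(W)+\kappa_J$ or $p(W)>4P(W)+\kappa_J$, Alice announces $(h,j)$ and which case holds. Both parties then double or halve $p$ on $W$, respectively. Bob does the same for $(Q,q)$. After these *repairs*, the values $m_i$ are frozen for the round.
> 2. Publicly draw a uniform level $j\in\{0,\dots,J\}$. With probability $1-\rho_j$, end the round.
> 3. Consider the process $r_1=p$, $\ i_\tau\sim\pi^{\mathsf A}_{r_\tau}$, $\ r_{\tau+1}=r_\tau\exp(\lambda_jt_{i_\tau})$ for $\tau\le L_j$. Alice draws and transmits $(i_1,\dots,i_{L_j})$ with one call to Lem. 1. Bob's distribution is the same process with $\pi^{\mathsf B}$ in place of $\pi^{\mathsf A}$. Set $p\leftarrow r_{L_j+1}$.
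> 4. Publicly draw a uniform $\sigma\in\{1,\dots,L_j\}$. Bob transmits $i'\sim\pi^{\mathsf B}_{r_\sigma}$ by Lem. 1, with Alice using $\pi^{\mathsf A}_{r_\sigma}$. Both calls use $\zeta=e^{-\ell}$.
> 5. For $i\in\{i_\sigma,i'\}$, exchange $P(u_i)$ and $Q(u_i)$ to precision $e^{-\ell}/4$. Soft-threshold their sum by $e^{-\ell}/2$ and clip it to obtain $\hat\eta_i$. For the index with the larger $|\hat\eta_i|$, set $f\leftarrow f+\frac{\theta\hat\eta_i}{32}(1-f^2)s_i$.

Alice's process in Step 3 is a version of the multiplicative weights method of Hardt et al. (2012). What makes it useful here is that Bob's unclipped scores differ from hers exactly by $D(u_i)$, a normalized derivative of $F$.

When these derivatives are typically small, Bob nearly predicts Alice's choices, so she improves $p$ many times for few bits. When they are typically large, a random one of the chosen indices is a good ascent direction. App. C shows that every bit pays for one of these two kinds of progress.

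**Proposition 1** (Cost of mirrored boosting). *Suppose $\theta\mu\ge\varepsilon/300$ and that $f_0:\mathcal X\to[-1,1]$ satisfies $\mathrm{cor}(f_0)\ge\mathrm{cor}^*-2\mu$. Start from $f=(1-\mu)f_0$, with $p$ and $q$ uniform of mass $1/2$. Repeat Alg. 1, overwriting the receiver's output with the sender's in each call to Lem. 1. Charge each round $\ell$ plus the number of bits it sends. Then the expected charge before $f$ first is stationary or satisfies $\mathrm{cor}(f)\ge\mathrm{cor}^*+6\mu$ is at most $T/2$, where*
$$T=\frac{C_1\,\ell^3\beta\,(b+\ell)}{\theta^2\mu}$$
*and $C_1$ is a universal constant that does not depend on $C_0$.*

### 3.4 Select or Surpass

The parties cannot recognize the stopping time in Prop. 1. They therefore run for a fixed budget and examine all of the iterates.

> **Algorithm 2: One stage of SOS**, with input $(f_0,\mu,\theta)$
>
> 1. Make $\ell$ independent runs of mirrored boosting, initialized as in Prop. 1. Stop each run when its charge reaches $T$. Let $\mathcal F$ be the list of all values taken by $f$.
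> 2. Draw and exchange $\lceil33(d+\ell)/(\theta^2\mu)\rceil$ i.i.d. points from $D$, with a fair public coin choosing the sender of each. For each $f\in\mathcal F$, let $h_f$ minimize the resulting plug-in estimate of $M_f$ over $\mathcal H$.
> 3. Estimate every $\mathrm{cor}(f)$ and $\mathrm{cor}(h_f)$ to within $\theta\mu$ by exchanging rounded local values. Let $\hat f$ and $\hat h$ be the iterate and the hypothesis with the largest estimates.
> 4. Return $\hat f$ if its estimate exceeds that of $\hat h$ by at least $4\mu$. Otherwise return $\hat h$.

Given $\varepsilon\le\mu$ with $\mu$ a power of $1/2$, SOS starts from $f_0=0$ and runs stages with parameters $1,\frac12,\dots,\mu$, passing each output to the next stage. The last stage uses $\theta=\varepsilon/(300\mu)$, and the others use $\theta=1/300$. If the last stage returns $\hat f$, SOS thresholds it to obtain a classifier, as described in App. D.

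**Theorem 1** (SOS selects or surpasses). *Let $0<\varepsilon\le\mu\le1$. For every pair of samples, SOS sends at most $C\,db\,\ell^6\mu/\varepsilon^2$ bits. With probability at least $1-\delta$, both parties output the same classifier $g$, and*
$$\text{either}\quad g\in\mathcal H\ \text{ and }\ \mathrm{cor}(g)\ge\mathrm{cor}^*-\varepsilon,\qquad\text{or}\quad\mathrm{cor}(g)\ge\mathrm{cor}^*+\mu.$$

Taking $\mu$ of order $\sqrt{B/n}$ and solving $B\approx d\mu/\varepsilon^2$ gives $nB\approx d^2/\varepsilon^4$. App. E turns this calculation into our main upper bound.

**Theorem 2** (Excess risk of SOS). *Let $K=db\ln^6(2ndb/\delta)$. For every $\mathcal X$, $\mathcal H$, $n$, $B$, and $\delta\in(0,1)$, there is a $B$-bit protocol with the following guarantee. For all $(\mathbb P,\mathbb Q)$, with probability at least $1-\delta$, both parties output the same classifier $g$, and*
$$\mathcal E(g)\le C\left[\sqrt{\frac Kn}+\Big(\frac{K^2}{nB}\Big)^{1/4}+\frac KB\right].$$

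**Remark 1** (VC classes). If $\mathcal H$ has VC dimension $v$, then $d=O(vb)$ by Sauer's lemma, and $v=O(d)$. Up to powers of $b$, our bounds therefore hold with VC dimension in place of $d$.

## 4 Optimality of SOS

Our next result, proved in App. F, shows that all three terms of Thm. 2 are necessary. In each hard instance the Bayes classifier belongs to $\mathcal H$, so the excess risk is nonnegative.

**Theorem 3** (Minimax lower bound). *For all integers $1\le k\le\min(n,B)$, there are a domain and a class with $b\le C\ln(2n)$ and $d\le Ck\ln(2n)$ on which every $B$-bit protocol satisfies*
$$\sup_{\mathbb P,\mathbb Q}\mathbb E\,\mathcal E(g)\ge c\left[\sqrt{\frac kn}+\frac1{\ln(2n)}\Big(\frac{k^2}{nB}\Big)^{1/4}+\frac kB\right].$$

Together with Thm. 2 at $\delta=1/n$, this gives the rate stated in the abstract.

For the middle term, we give each party many weak signals that cancel in the mixture, apart from a few that survive. Sampling noise prevents the parties from canceling the rest exactly. The proof combines the Fisher information bound of Barnes et al. (2020) with the Hellinger argument that Bar-Yossef et al. (2004) developed for approximating $\ell_\infty$ distances.

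The same construction shows that SOS must sometimes leave the class (see App. G).

**Corollary 1** (Proper protocols cannot trade). *For all integers $1\le k\le B$, there is a class with $d\le Ck\ln(2B)$ on which every proper $B$-bit protocol, for every $n$, has worst-case expected excess risk at least $c\sqrt{k/B}/\ln(2B)$.*

| Examples per party | Subsampling | Best proper protocol (Cor. 1) | SOS and the minimax bound (Thms. 2 and 3) |
|---|---|---|---|
| $n=d/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| $d/\varepsilon^2\le n\le d/\varepsilon^3$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ | $d^2/(n\varepsilon^4)$ |
| $n\ge d/\varepsilon^3$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon$ |

**Table 1: Bits needed for excess risk $\varepsilon$**, in the worst case over classes and up to powers of $b$ and of logarithms.

## 5 Connections and Conclusions

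We have determined, up to polylogarithmic factors, how samples and bits substitute for one another in two-party agnostic learning. The closest trade-off we know is due to Andoni et al. (2019), who showed that extra samples reduce the communication needed to test whether two discrete distributions are equal. Their problem involves neither a hypothesis class nor an output that can overfit.

SOS also draws on several established ideas. Barrier objectives with a shrinking parameter come from interior-point methods (Nesterov and Nemirovskii, 1994). Improving a potential along weakly correlated hypotheses is the basis of agnostic boosting (Kalai and Kanade, 2009). The stationarity condition (1) resembles the calibration conditions used for omniprediction (Gopalan et al., 2022).

Our results concern two parties with public coins and unrestricted computation. SOS enumerates $\mathcal H$, and the sampling in Lem. 1 can take exponential time, so an efficient implementation remains open. Our lower bounds use short examples and do not show whether the factor $b$ is needed when examples are long.

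## References

Andoni, A., Malkin, T., and Shekel Nosatzki, N. (2019). Two party distribution testing: Communication and security. *ICALP*.

Balcan, M.-F., Blum, A., Fine, S., and Mansour, Y. (2012). Distributed learning, communication complexity and privacy. *COLT*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.

Blum, A., Heinecke, S., and Reyzin, L. (2021). Communication-aware collaborative learning. *AAAI*.

Braverman, M. and Rao, A. (2011). Information equals amortized communication. *FOCS*. arXiv:1106.3595.

Chen, S.-T., Balcan, M.-F., and Chau, D. H. (2016). Communication efficient distributed agnostic boosting. *AISTATS*.

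Daumé III, H., Phillips, J. M., Saha, A., and Venkatasubramanian, S. (2012). Efficient protocols for distributed classification and optimization. *ALT*.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Filmus, Y., Mehalel, I., and Moran, S. (2022). A resilient distributed boosting algorithm. *ICML*. arXiv:2206.04713.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.

Hardt, M., Ligett, K., and McSherry, F. (2012). A simple and practical algorithm for differentially private data release. *NeurIPS*.

Kalai, A. T. and Kanade, V. (2009). Potential-based agnostic boosting. *NeurIPS*.

Kalyanasundaram, B. and Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*

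Kane, D., Livni, R., Moran, S., and Yehudayoff, A. (2019). On communication complexity of classification problems. *COLT*. arXiv:1711.05893.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*.

# Appendix

## A Proof of Lem. 2: Agreement implies generalization

Condition on the coins and on Bob's sample. Bob's output is then one of at most $2^B$ fixed classifiers, one for each transcript, while Alice's sample is still i.i.d. from $\mathbb P$.

Let $a=\sqrt{2(B+\ln(4/\delta))/n}$. By Hoeffding's inequality, the mean of $yg(x)$ on Alice's sample is within $a$ of its $\mathbb P$-expectation for all of these classifiers, except with probability $2^{B+1}e^{-na^2/2}\le\delta/2$. Symmetrically, Alice's output generalizes on Bob's sample except with probability $\delta/2$. When the outputs agree, averaging the two bounds proves the claim. ∎

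## B Proof of Lem. 3: Stationary points rank the class

Fix $h$ and drop it from the subscripts. We have $wh(1-f^2)=h-f$ and $whf=1-w$. Hence, for $j<J$,
$$2^jt_j=[y(h-f)+2\mu(w-1)]\mathbf 1_{W_j}.$$
Summing over $j<J$ and using $|y(h-f)-2\mu|\le4$ on $W_J$ gives
$$\Big|\mathrm{cor}(h)-\mathrm{cor}(f)+M_f(h)-3\mu-\sum_{j<J}2^jD(t_j)\Big|\le4D(W_J).$$
Since $2^j<2w$ on $W_j$ and $\sum_{j<J}2^j\kappa_j=1$, condition (1) bounds the absolute value of the sum by $8\theta M_f(h)$.

On $W_J$, we have $1-f^2\le2/w\le4\cdot2^{-J}\le\mu/2$ and $hf=1/w-1\le-3/4$. Thus $t_J\ge\mu$ there. Condition (1) now gives $D(W_J)\le8\theta(D(W_J)+\kappa_J)$, so $D(W_J)\le16\theta\kappa_J\le2\theta\mu/3$. The total error is at most $8\theta M_f(h)+3\theta\mu\le11\theta M_f(h)$. ∎

## C Proof of Prop. 1: Cost of mirrored boosting

Let $\Phi(P,p)=\sum_z[P(z)\ln(P(z)/p(z))-P(z)+p(z)]\ge0$, and define the potential
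$$\Psi=\Phi(P,p)+\Phi(Q,q)+\max\Big(0,\ 7+\frac{\mathrm{cor}^*-F(f)}\mu\Big).$$
Initially $1-f^2\ge\mu$ and $\mathrm{cor}(f)\ge\mathrm{cor}^*-3\mu$. Therefore $\Psi\le b+10+\ln(1/\mu)\le C(b+\ell)$ at the start.

Consider a round before the stopping time. Then $f$ is not stationary, and the last term of $\Psi$ exceeds $1$. We will show that
$$\mathbb E[\text{charge}]\le\frac{C\ell J^2\beta}{\theta^2\mu}\,\mathbb E[\text{decrease of }\Psi].\tag{2}$$

### C.1 Repairs

A doubling decreases $\Phi$ by $P(W)\ln2-p(W)\ge(\ln2-\frac14)\kappa_J$. A halving decreases it by $p(W)/2-P(W)\ln2\ge(\frac12-\frac{\ln2}4)\kappa_J$. Each repair costs $O(\beta)$ bits, and $\kappa_J\ge\mu/(16J)$. So the repairs terminate and satisfy (2) on their own.

We condition from now on on the state after the repairs. For every $i\neq0$ at level $j$,
$$D(W_i)\le4m_i,\qquad\kappa_j\le m_i\le4D(W_i)+3\kappa_j\le5,\qquad|t_i|\le36\cdot2^{-j}\mathbf 1_{W_i}.\tag{3}$$
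The last bound uses $|s_i|(1-f^2)\le4\cdot2^{-j}$ and $2\mu\le32\cdot2^{-j}$.

For a level $j$ and a measure $r$, define
$$a(r)=1-\pi_r^{\mathsf A}(0),\qquad V(r)=\sum_i\big(\pi^{\mathsf A}_r(i)+\pi^{\mathsf B}_r(i)\big)\eta_i^2,\qquad\omega_j=\frac1{\gamma_j^2L_j}.$$
Since $\gamma_jL_j\le17$, we have $\omega_j\ge1/272$. Let $Y_j=\mathbb E[a(r_\sigma)+\omega_jV(r_\sigma)]$, where the expectation is over Steps 3 and 4 run at level $j$. Let $Y$ be the average of $Y_0,\dots,Y_J$.

### C.2 Nonstationarity gives $Y\ge c/J$

By (3) and the failure of (1), some level $j$ has an index $i^\circ$ with $D(u_{i^\circ})<-2$. Fix any $r$, and suppose that $a(r)<1/2$ at this level.

The idle index is then Alice's most likely index, so $S^{\mathsf A}_i(r)<1/2$ for all $i\ne0$. Indices come in both signs, so $|(P-r)(u_i)|<1/2$ for all $i$. In particular,
$$(-Q-r)(u_{i^\circ})=(P-r)(u_{i^\circ})-D(u_{i^\circ})>1,$$
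and $S^{\mathsf B}_{i^\circ}(r)=1$.

Under $\pi_r^{\mathsf B}$, the indices with score at most $3/4$ therefore have probability at most $2|\mathcal H|e^{-\beta/4}=e^{-\ell}\le1/2$. Every other index has $\eta_i\ge1/4$, so $V(r)\ge1/32$.

We conclude that $a(r)+\omega_jV(r)\ge c$ for every $r$. Hence $Y_j\ge c$ and $Y\ge c/J$.

### C.3 Expected decrease of the potential

**Updates of $p$.** By (3), $|\lambda_jt_i|\le36\cdot10^{-5}\theta\gamma_j$. Since $\gamma_jL_j\le17$, we have $r_\tau\le3p$ throughout Step 3, so $r_\tau(W_i)\le3m_i$. Using $e^z\le1+z+z^2$ for $|z|\le1$, an update of $r=r_\tau$ with $i\ne0$ decreases $\Phi(P,r)$ by
$$\lambda_jP(t_i)-r(e^{\lambda_jt_i}-1)\ \ge\ \lambda_j(P-r)(t_i)-\lambda_j^2r(t_i^2)\ \ge\ 10^{-5}\theta^2\gamma_j^2m_i\Big[(P-r)(u_i)-\frac18\Big].$$
Here we used $3\cdot36^2\cdot10^{-5}<1/8$.

If $S_i^{\mathsf A}(r)\ge1/4$, the decrease is at least $c\theta^2\gamma_j^2\kappa_j=c\theta^2\gamma_j\mu/J$. By comparison with the idle index, Alice draws an index with score below $1/4$ with probability at most $e^{-\ell}$. Such an index increases $\Phi$ by at most $\|\lambda_jt_i\|_\infty(P(W_i)+2r(W_i))\le1$. Step 3 therefore decreases $\Psi$ in expectation by at least
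$$L_j\big(c\,\theta^2\gamma_j\mu\,\mathbb E[a(r_\sigma)]/J-2e^{-\ell}\big).\tag{4}$$

**Update of $f$.** Let $f'=f+\alpha(1-f^2)s_i$ with $|\alpha|\le1/4$. Then
$$1+f'=(1+f)\big(1+\alpha(1-f)s_i\big),\qquad1-f'=(1-f)\big(1-\alpha(1+f)s_i\big),$$
so $f'$ takes values in $(-1,1)$. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, together with (3), gives for $i\ne0$
$$F(f')-F(f)\ge\alpha D(t_i)-4\mu\alpha^2D(W_i)\ge\mu m_i\big(\alpha\theta D(u_i)-16\alpha^2\big).$$

By construction, $\hat\eta_iD(u_i)\ge\hat\eta_i^2\ge\eta_i^2-2e^{-\ell}$. The choice $\alpha=\theta\hat\eta_i/32$ thus raises $F/\mu$ by at least $\theta^2\kappa_j\hat\eta_i^2/64$, and this holds trivially for $i=0$. This amount is below $1$, so $\Psi$ falls by at least as much. Since Step 5 takes the better of two indices, its expected decrease is at least
$$\frac{\theta^2\mu}{64\gamma_jJ}\Big(\frac12\mathbb E[V(r_\sigma)]-2e^{-\ell}\Big).\tag{5}$$

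**Total.** Multiply (4) and (5) by $\rho_j$ and average over $j$. Using $\rho_jL_j=1/(\beta\gamma_j)$ and $\rho_j/\gamma_j=\omega_j/\beta$, we obtain
$$\mathbb E[\text{decrease of }\Psi]\ \ge\ \frac{c\,\theta^2\mu}{\beta J}\,Y-\frac{3e^{-\ell}}\mu\ \ge\ \frac{c\,\theta^2\mu}{2\beta J}\,Y.\tag{6}$$
The last step holds for large $C_0$, because $Y\ge c/J$, $J\le\ell$, and $\theta\mu\ge\varepsilon/300$.

### C.4 Expected charge

Let $\Delta(r)=\mathrm{KL}(\pi^{\mathsf A}_r\|\pi^{\mathsf B}_r)+\mathrm{KL}(\pi^{\mathsf B}_r\|\pi^{\mathsf A}_r)$. The normalizing constants cancel in this sum, and $|S_i^{\mathsf A}-S_i^{\mathsf B}|\le2\eta_i$. Cauchy–Schwarz gives
$$\Delta=\beta\sum_i\big(\pi^{\mathsf A}(i)-\pi^{\mathsf B}(i)\big)\big(S_i^{\mathsf A}-S_i^{\mathsf B}\big)\le2\beta\sqrt{V\xi},\qquad\xi=\sum_i\frac{(\pi^{\mathsf A}(i)-\pi^{\mathsf B}(i))^2}{\pi^{\mathsf A}(i)+\pi^{\mathsf B}(i)}.$$
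Clearly $\xi\le2$. The inequality $(z-z')\ln(z/z')\ge2(z-z')^2/(z+z')$ also gives $\xi\le\Delta/2$. Therefore $\Delta\le\min(3\beta\sqrt V,\,2\beta^2V)$.

If $L_j=1$, then $\Delta/(\beta\gamma_j)\le3\sqrt{\omega_jV}$. If $L_j>1$, then $L_j\le2/(\beta\gamma_j)$, so $\Delta/(\beta\gamma_j)\le2\beta V/\gamma_j\le4\omega_jV$. In both cases,
$$\rho_jL_j\,\Delta(r)\le4\,(1+\omega_jV(r)).$$

By Lem. 1 and the chain rule for KL divergence, Steps 3 and 4 cost $O(\ell+L_j\mathbb E\Delta(r_\sigma))$ bits in expectation when they are run. Step 5 costs $O(\ell)$ bits, since (3) bounds $|P(u_i)|$ and $|Q(u_i)|$ by $144/(\theta\mu)$. The expected charge apart from repairs is thus at most $C(\ell+Y)\le C\ell JY$. Together with (6), this proves (2).

Finally, sum (2) over the first $R$ rounds, stopped at the stopping time. Because $\Psi\ge0$, the expected total decrease is at most the initial potential. Letting $R\to\infty$ and using $J\le\ell$ completes the proof. ∎

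## D Proof of Thm. 1: SOS selects or surpasses

Rounding $\mu$ up, we may assume that it is a power of $1/2$.

**One stage.** Suppose $\mathrm{cor}(f_0)\ge\mathrm{cor}^*-2\mu$. Each round is charged at least $\ell$, so the stage has at most $2T$ iterates and $4T$ calls to Lem. 1. It sends $O(\ell T)=O(db\,\ell^6/(\theta^2\mu))$ bits, whether or not decoding errors occur.

Couple the stage with the version in which receivers' outputs are overwritten. The two coincide except with probability $4Te^{-\ell}$. In the overwritten version, two events hold with high probability.

First, by Prop. 1 and Markov's inequality, some $f\in\mathcal F$ is stationary or has $\mathrm{cor}(f)\ge\mathrm{cor}^*+6\mu$, except with probability $2^{-\ell}$.

Second, the integrand in $M_f(h)$ lies in $[0,16]$ and has variance at most $16M_f(h)$, and $M_f(h)\ge\mu$. By Bernstein's inequality, $m$ points estimate $M_f(h)$ to within $\theta M_f(h)$ except with probability $2e^{-m\theta^2\mu/33}$. The points in Step 2 are drawn independently of $\mathcal F$, so all of these estimates are accurate except with probability $2Te^{-\ell}$.

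On these events, we claim that the stage returns
$$\hat h\ \text{ with }\ \mathrm{cor}(\hat h)\ge\mathrm{cor}^*-300\theta\mu,\qquad\text{or}\qquad\hat f\ \text{ with }\ \mathrm{cor}(\hat f)\ge\mathrm{cor}^*+2\mu.\tag{7}$$

If some iterate has correlation at least $\mathrm{cor}^*+6\mu$, then Step 4 returns $\hat f$, and $\mathrm{cor}(\hat f)\ge\mathrm{cor}^*+6\mu-2\theta\mu$.

Otherwise, some stationary $f\in\mathcal F$ has $\mathrm{cor}(f)<\mathrm{cor}^*+6\mu$. Let $h^*$ attain $\mathrm{cor}^*$. Lem. 3 gives $M_f(h^*)\le9\mu/(1-11\theta)\le10\mu$, and the accuracy of the estimates gives $M_f(h_f)\le(1+3\theta)M_f(h^*)$. Applying Lem. 3 to both hypotheses,
$$\mathrm{cor}^*-\mathrm{cor}(h_f)\le(1+11\theta)M_f(h_f)-(1-11\theta)M_f(h^*)\le26\theta M_f(h^*)\le260\theta\mu.$$
Hence $\mathrm{cor}(\hat h)\ge\mathrm{cor}^*-262\theta\mu$. If Step 4 returns $\hat f$ instead, then $\mathrm{cor}(\hat f)\ge\mathrm{cor}(\hat h)+4\mu-2\theta\mu\ge\mathrm{cor}^*+2\mu$. This proves (7).

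**All stages.** The input $f_0=0$ is valid for the first stage. By (7), a stage with parameter $\mu'$ returns correlation at least $\mathrm{cor}^*-\mu'$, which is a valid input for the stage with parameter $\mu'/2$.

The costs of the earlier stages form a geometric series with sum $O(db\,\ell^6/\mu)$. The last stage costs $O(db\,\ell^6\mu/\varepsilon^2)$, which dominates. There are at most $\ell$ stages, and each fails with probability at most $2^{-\ell}+6Te^{-\ell}$. The total is at most $\delta$ for large $C_0$.

**Thresholding.** Suppose the last stage returns $\hat f$. Divide $[-1,1]$ into $4/\mu$ equal intervals, and consider the classifiers $\mathrm{sign}(\hat f-z)$ with $z$ a midpoint and $\mathrm{sign}(0)=1$. Their average is uniformly within $\mu/4$ of $\hat f$, so one of them has correlation at least $\mathrm{cor}(\hat f)-\mu/4$.

The parties estimate each of these correlations to within $\mu/4$, using $O(\ell/\mu)$ bits in total, and output the best classifier. Its correlation is at least $\mathrm{cor}(\hat f)-3\mu/4\ge\mathrm{cor}^*+\mu$. ∎

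## E Proof of Thm. 2: Excess risk of SOS

Choose $K'=CK\ge d+\ln(16/\delta)$ so that SOS with failure probability $\delta/2$ sends at most $K'\mu/\varepsilon^2$ bits whenever $\varepsilon\ge1/n$. Let $B'=\min(B,n/16)$. If $K'>B'$, the claimed bound is trivial for large $C$. Otherwise, set
$$\mu=\max\big(K'/B',\ 4\sqrt{B'/n}\big),\qquad\varepsilon=\sqrt{K'\mu/B'}.$$
Then $1/n\le\varepsilon\le\mu\le1$, and SOS sends at most $B'$ bits.

With probability at least $1-\delta$, three events hold together:

- The conclusion of Thm. 1 holds.
- By Lem. 2, the empirical and population correlations of $g$ differ by at most $2\sqrt{B'/n}$.
- By Hoeffding's inequality, those of every $h\in\mathcal H$ differ by at most $\sqrt{K'/n}\le\sqrt{B'/n}$.

If SOS surpasses, then $\mathcal E(g)\le0$, because $\mu\ge3\sqrt{B'/n}$. If it selects, then $2\mathcal E(g)\le\varepsilon+2\sqrt{K'/n}$, where
$$\varepsilon=\max\Big(\frac{K'}{B'},\ 2\Big(\frac{K'^2}{nB'}\Big)^{1/4}\Big).$$
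For $B'=B$ this is the claimed bound. For $B'=n/16$ we have $\varepsilon\le4\sqrt{K'/n}$. ∎

## F Proof of Thm. 3: Minimax lower bound

It suffices to give one class for each term and to use the class whose term is largest. For the first term, take $\mathbb P=\mathbb Q$ and let $\mathcal H$ consist of all classifiers on $k+1$ points. Any learner that sees all $2n$ examples has worst-case expected excess risk at least $c\sqrt{k/n}$ (Devroye et al., 1996, Ch. 14). This term dominates when $B>n$, so we now assume $k\le B\le n$.

### F.1 The middle term

Let $N\ge4$ be a power of two, and let $\chi_1,\dots,\chi_N:[N]\to\{\pm1\}$ be the rows of a Hadamard matrix. Take $\mathcal X=[k]\times[N]$, viewed as $k$ blocks. Let $\mathcal H_{k,N}$ consist of the $N^k$ classifiers that equal some $\chi_i$ on each block.

**Proposition 2** (Hidden signals). *Suppose that*
$$(B+k\log_2N)\Big(\ln(2kN)+\frac{2n}{kN}\Big)\le\frac{kN}2.\tag{8}$$
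*Then every $B$-bit protocol for $\mathcal H_{k,N}$ has worst-case expected excess risk at least $1/(1200\sqrt N)$.*

To obtain the middle term, take the least power of two $N$ with $kN\ge C\sqrt{nB}\ln^2(2n)$. Then $\ln(2kN)=O(\ln C\cdot\ln(2n))$ and $B+k\log_2N\le3B\ln(2kN)$. Since $B\le\sqrt{nB}$, condition (8) holds for large $C$. The bounds on $b$ and $d$ follow as well. We prove Prop. 2 in four steps.

**Step 1: A prior.** Let $\alpha=1/(10\sqrt N)$. For $u\in\mathbb R^{k\times N}$, put $\varphi_u(v,x)=\alpha\sum_iu_{vi}\chi_i(x)$. Let $\mathbb P_u$ draw a uniform point of $\mathcal X$ and a label with conditional mean $\tanh\varphi_u$.

Draw the entries of $u$ i.i.d. with density $\frac12e^{-|z|}$. Independently for each block $v$, let $I_v=0$ with probability $1/2$, and otherwise let $I_v$ be uniform on $[N]$. Write $e_{vi}$ for the standard basis vectors and $e_I=\sum_{v:I_v\ne0}e_{vI_v}$. We take
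$$\mathbb P=\mathbb P_{u+e_I},\qquad\mathbb Q=\mathbb P_{-u}.$$

In the mixture, the conditional label mean vanishes on blocks with $I_v=0$. On the other blocks it equals
$$\tfrac12\big[\tanh(\varphi_u+\alpha\chi_{I_v})-\tanh\varphi_u\big].$$
This has the sign of $\chi_{I_v}$, so a Bayes classifier lies in $\mathcal H_{k,N}$. Its magnitude is at least $\alpha/6$ wherever $|\varphi_u|\le1$. By Chebyshev's inequality, $|\varphi_u|>1$ at any given point with probability at most $2\alpha^2N=1/50$, independently of $I$.

Let $\chi_{\hat I_v}$ be a row closest in Hamming distance to the output $g$ on block $v$. If $\hat I_v\ne I_v\ne0$, then $g$ disagrees with $\chi_{I_v}$ on at least a quarter of the block. We will show that
$$\frac1k\sum_v\Pr(\hat I_v=I_v\mid I_v\ne0)\le\frac12.\tag{9}$$
This gives $\mathbb E\,\mathcal E(g)\ge\frac\alpha6\cdot\frac12(\frac18-\frac1{50})\ge\alpha/120$, as required.

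Let the party holding $g$ append $\hat I$ to the transcript, whose length becomes at most $B'=B+k\log_2N$.

**Step 2: The transcript has little Fisher information.** Condition on the coins and on both parties' unlabeled points. These are independent of $(u,I)$. Let $m$ be the largest multiplicity of a point within either sample. The binomial moment generating function gives $\mathbb Ee^m\le2kNe^{(e-1)n/(kN)}$, so
$$\mathbb Em\le\ln(2kN)+2n/(kN).$$

When the parties have arbitrary parameters $(z,z')$, let $\psi_\tau(z,z')^2$ be the probability of transcript $\tau$. We consider only reachable transcripts, for which $\psi_\tau$ is positive and smooth.

Let $S$ be the gradient in $(z,z')$ of the log-likelihood of all the labels. For a unit vector $(w,w')$, the inner product $\langle(w,w'),S\rangle$ is a sum of independent centered labels. Their coefficients are the values of $\varphi_w$ at Alice's points and of $\varphi_{w'}$ at Bob's points. By orthogonality of the rows, the squared coefficients sum to at most $m\alpha^2N=m/100$. Hoeffding's lemma and Jensen's inequality then give, for all real $\lambda$,
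$$\psi_\tau^2\exp\big(\lambda\langle(w,w'),\mathbb E[S\mid\tau]\rangle\big)\le e^{\lambda^2m/200}.$$

Optimizing over $\lambda$ and $(w,w')$ yields $\|\mathbb E[S\mid\tau]\|^2\le\frac m{50}\ln\psi_\tau^{-2}$. Now $\nabla\psi_\tau=\frac12\psi_\tau\mathbb E[S\mid\tau]$, and the transcript has entropy at most $B'$. Therefore, at every $(z,z')$,
$$\sum_{v,i}\big(\|\partial_{z_{vi}}\psi\|^2+\|\partial_{z'_{vi}}\psi\|^2\big)\le\frac{mB'}{200}.\tag{10}$$

**Step 3: Canceling shifts are hard to detect.** Fix $(v,i)$, and draw $(u,I)$ from the prior conditioned on $I_v=0$. For $s,s'\in[0,1]$, define
$$\psi^{s,s'}=\psi(u+e_I+se_{vi},\ -u-s'e_{vi}).$$
The vector $\psi^{s,s}$ corresponds to the prior draw $(u+se_{vi},I)$. The law of this draw has density at most $2e$ with respect to the prior. Integrating along $s$, we find
$$\mathbb E\|\psi^{1,1}-\psi^{0,0}\|^2\le\int_0^1\mathbb E\Big\|\frac{d}{ds}\psi^{s,s}\Big\|^2ds\le4e\,\mathbb E_{\rm prior}\big[\|\partial_{z_{vi}}\psi\|^2+\|\partial_{z'_{vi}}\psi\|^2\big].\tag{11}$$

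**Step 4: So are one-sided shifts.** Each transcript corresponds to a combinatorial rectangle, and the two label vectors are independent given the parameters. Hence $\psi_\tau^{s,s'}=f_\tau(s)f'_\tau(s')$ for nonnegative functions $f_\tau$ and $f'_\tau$. Applying the AM–GM inequality to $f'_\tau(0)f'_\tau(1)$ gives
$$2\langle\psi^{0,0},\psi^{1,1}\rangle\le\langle\psi^{0,0},\psi^{1,0}\rangle+\langle\psi^{0,1},\psi^{1,1}\rangle\le\langle\psi^{0,0},\psi^{1,0}\rangle+1.$$
All of these are unit vectors, so $\|\psi^{1,0}-\psi^{0,0}\|^2\le2\|\psi^{1,1}-\psi^{0,0}\|^2$.

Average over $(v,i)$, the coins, and the points. By (8), (10), and (11),
$$\frac1{kN}\sum_{v,i}\mathbb E\|\psi^{1,0}-\psi^{0,0}\|^2\le\frac{8e\,B'\,\mathbb Em}{200\,kN}\le\frac e{50}<\frac1{16}.$$

The vectors $\psi^{1,0}$ and $\psi^{0,0}$ describe the transcript under $I_v=i$ and $I_v=0$, respectively. The total variation distance between these laws is at most $\|\psi^{1,0}-\psi^{0,0}\|$. Since $\sum_i\Pr(\hat I_v=i\mid I_v=0)=1$, Jensen's inequality bounds the left side of (9) by $1/N+1/4\le1/2$. This proves Prop. 2. ∎

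### F.2 The last term

We extend the disjointness reduction of Kane et al. (2019) by adding decoys. Any public-coin protocol that distinguishes disjoint subsets of $[m]$ from subsets sharing exactly one element, with error at most $1/3$, needs at least $c_0m$ bits for a universal $c_0>0$ (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

Let $m=\lceil CB\rceil$ and $\mathcal X=[m+k]$. Let $\mathcal H$ consist of the classifiers with at most $k+1$ positive points. Suppose that a $B$-bit protocol for $\mathcal H$ always has expected excess risk at most $k/(60m)$.

Given their subsets of $[m]$, both parties add the $k$ extra points as decoys and apply a common random permutation to $\mathcal X$. Each then simulates examples with a uniform point. The label is $+1$ with probability $2/3$ on the party's own set and is always $-1$ elsewhere.

In the mixture, the label mean is $1/3$ on the intersection and at most $-1/3$ elsewhere. Each point where $g$ differs from the Bayes classifier thus adds at least $1/(6m)$ to the excess risk. The expected number of such points is at most $k/10$.

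Given the permuted sets, a genuine common element is uniform among the $k+1$ common points and is independent of $g$. So $g$ labels it negative with probability at most $1/10$. Also, $g$ has more than $2k+1$ positive points with probability at most $1/10$.

When there are at most $2k+1$ positive points, the parties exchange this set and check it for a common element that is not a decoy. This solves disjointness with error at most $1/5$, using $B+O(k\log(m/k))$ bits. Since $k\le B\le m/C$, the cost is below $c_0m$ for large $C$, a contradiction. The worst-case expected excess risk is therefore at least $ck/B$. ∎

## G Proof of Cor. 1: Proper protocols cannot trade

Use the class $\mathcal H_{k,N}$, and let $n_0=\lceil C'kN\ln N\rceil$. Choose $C'$ so that, with $n_0$ examples per party, the expected largest gap between empirical and population error over $\mathcal H_{k,N}$ is at most $1/(4800\sqrt N)$. Let $N$ be the least power of two with $kN\ge CB\ln^2(2B)$. For large $C$, condition (8) holds with $n_0$ in place of $n$.

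Suppose that, for some $n$, a proper $B$-bit protocol has worst-case expected excess risk below $1/(2400\sqrt N)$. Parties holding only $n_0$ examples can run it by resampling from their empirical distributions. The expected empirical excess error of its output is then below $1/(2400\sqrt N)$.

Because the output lies in $\mathcal H_{k,N}$, its expected population excess risk is below $1/(1200\sqrt N)$. This contradicts Prop. 2. Since $N^{-1/2}\ge c\sqrt{k/B}/\ln(2B)$, the corollary follows. ∎
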